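# A SHORT CONVERGENCE PROOF FOR THE NONCONVEX RANDOMIZED PRIMAL-DUAL COORDINATE METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The N-RPDC method of Zhao, Zhu and Li minimizes a weakly convex composite function under linear constraints, one random block at a time. We give a short proof of its almost sure convergence, its almost sure $O(1/\sqrt k)$ rate, and its expected $O(\varepsilon^{-2})$ iteration complexity, with the original constant. The proof bounds the Lyapunov function using two test points. It needs no Lipschitz estimate for solution maps, no derivative of a value function, and no primal error bound. Two details of the original statement require correction: a radius in the step size rule must be squared, and boundedness of the multipliers needs a further hypothesis, such as polyhedrality. We show by counterexample that both are false as printed.

## 1 INTRODUCTION

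Consider the linearly constrained problem

$$\min_{x\in\mathbb X}\ F(x)=f(x)+g(x)\quad\text{s.t.}\quad Ax-b=0,\tag{P}$$

with $A\in\mathbb R^{n\times d}$. We keep the *assumptions* of (Zhao et al., 2021), called the source below. The set $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_N$ is convex and compact, with diameter $M$. The gradient of $f$ is $L_f$-Lipschitz. The function $g(x)=\sum_i g_i(x_i)$ is finite on $\mathbb R^d$, and $g+\frac{\rho_g}2\|\cdot\|^2$ is convex. The problem is feasible, with optimal value $F^*$.

**Motivations.** Problem (P) includes support vector machines with indefinite kernels and constrained regression with SCAD or MCP penalties. N-RPDC is easy to run on such problems, but its analysis rests on a long chain of sensitivity estimates. Our aim is to remove that chain.

**Related works.** *Linearly constrained nonconvex optimization.* The auxiliary problem below goes back to (Bertsekas, 1979). The Lyapunov function, and its combination with a dual error bound, are due to (Zhang & Luo, 2020; 2022). Their proof, which the source adapts to random blocks, is the closest earlier argument. It estimates the three parts of the Lyapunov function separately, then reconciles the estimates through Lipschitz bounds on solution maps and a primal error bound. Two of those estimates are reused for stochastic gradients in (Huang et al., 2025). Multipliers are bounded under a Slater condition in (Zhang et al., 2022).

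*Minimax optimization.* A unified analysis of related smoothed methods, for smooth objectives and bounded dual sets, appears in (Li et al., 2026). The work (Chen et al., 2026) uses objective gaps and quadratic growth, as we do. It still relies on Lipschitz solution maps and differentiable value functions (its Lemma 4.2).

*Borrowed techniques.* Lemma 3.1 is the standard argument for proximal and coordinate descent (Nesterov, 2013; Richtárik & Takáč, 2014). Testing a Moreau envelope at the previous proximal point is familiar from (Davis & Drusvyatskiy, 2019). Test points also occur in the dual ascent lemma of (Zhang & Luo, 2020).

**Main contributions.** We show that test points and quadratic growth suffice for the entire one-step analysis (Lemma 3.2). This removes the following ingredients of the source:

- both Lipschitz estimates for solution maps (its Proposition A.1);
- the primal error bound (its Proposition A.2);
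- Danskin's theorem, smoothness of the value functions, and strong duality.

A single summation then gives the convergence and complexity theorems. The argument is complete in Appendices A.1–A.5 and uses no result of the source.

We prove Theorems 4.1–4.3 of the source with two corrections. First, the radius $\delta$ in its step size rule becomes $\delta^2$; the printed rule is still covered when $N\delta\ge1$. Second, we bound the multipliers when $\mathbb X$ is polyhedral or $b\in\operatorname{ri}(A\mathbb X)$. The source's own sufficient condition for its regularity hypothesis (its Lemma 3.3) already requires a polyhedral $\mathbb X$. No other conclusion needs this restriction. Section 5 shows that neither correction can be omitted.

**Notations.** Norms are Euclidean or spectral. We write $\mathcal N_{\mathbb X}$ for the normal cone and $\operatorname{ri}$ for the relative interior. The subdifferential of $g$ is $\partial g(x)=\partial(g+\frac{\rho_g}2\|\cdot\|^2)(x)-\rho_gx$.

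## 2 AUXILIARY PROBLEM AND THE ALGORITHM

A pair $(x,p)\in\mathbb X\times\mathbb R^n$ is a *stationary point* of (P) if

$$0\in\nabla f(x)+\partial g(x)+\mathcal N_{\mathbb X}(x)+A^\top p,\qquad Ax=b.\tag{1}$$

### 2.1 The Auxiliary Problem

Fix $\gamma\ge0$ and $\sigma$ with $\mu:=\sigma-L_f-\rho_g>0$. The auxiliary problem adds $\frac\sigma2\|x-z\|^2$ to the objective, with a free variable $z$. Its augmented Lagrangian

$$\mathcal L(x,z,p)=F(x)+\frac\sigma2\|x-z\|^2+\langle p,Ax-b\rangle+\frac\gamma2\|Ax-b\|^2$$

is $\mu$-strongly convex in $x$.

### 2.2 Nonconvex Randomized Primal-Dual Coordinate Method

Let $K(x)=\sum_iK_i(x_i)$ be $\beta_K$-strongly convex with $L_K$-Lipschitz gradient, and put $D(u,x)=K(u)-K(x)-\langle\nabla K(x),u-x\rangle$. The source uses separability of $K$ tacitly, to confine each update to one block.

Fix step sizes $\eta,\alpha_x,\alpha_z>0$. Given $w=(x,z,p)$ with $x\in\mathbb X$, define

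$$T_p=p+\eta(Ax-b),\qquad T_z=z+\alpha_z\sigma(x-z),\qquad h=\mathcal L(\cdot,z,T_p).$$

Let $\varphi=h-g$ be the smooth part of $h$, and let $T_x$ minimize over $\mathbb X$ the block separable model

$$m(u)=\varphi(x)+\langle\nabla\varphi(x),u-x\rangle+g(u)+D(u,x)/\alpha_x.$$

> **Algorithm 1: one step $w\mapsto w^+$ of N-RPDC (Zhao et al., 2021).**
> 1. Set $p^+=T_p$.
> 2. Draw $i$ uniformly from $\{1,\dots,N\}$, independently of the past.
> 3. Obtain $x^+,z^+$ by replacing block $i$ of $x,z$ with block $i$ of $T_x,T_z$.

The iterates $w^k=(x^k,z^k,p^k)$ start from any $w^0\in\mathbb X\times\mathbb R^d\times\mathbb R^n$. We write $\mathbb E_i$ for the expectation over one draw.

## 3 STATIONARITY MEASURE, LYAPUNOV FUNCTION, AND UNIFORM METRIC SUBREGULARITY

### 3.1 The Stationarity Measure

The source measures progress by

$$\Phi(w)=c\,\|w-T(w)\|,\qquad T(w)=(T_x,T_z,T_p).$$

It chooses $c$ in order to compare $\Phi$ with a KKT residual. Our results hold for every $c>0$.

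### 3.2 The Lyapunov Function and One-Step Analysis

The Lyapunov function of Zhang and Luo is

$$\Lambda(w)=\mathcal L(w)+2\nu(z)-2\psi(z,p),$$

where

$$\nu(z)=\min_{u\in\mathbb X,\ Au=b}\mathcal L(u,z,p),\qquad\psi(z,p)=\min_{u\in\mathbb X}\mathcal L(u,z,p).$$

The first minimum does not depend on $p$. Since $\mathcal L\ge\psi$ and $\nu\ge\psi$,

$$\Lambda\ge2\nu-\psi\ge\nu\ge F^*.\tag{2}$$

Our two test points minimize the same function $h$:

$$y=\arg\min_{u\in\mathbb X}h(u),\qquad v=\arg\min_{u\in\mathbb X,\ Au=b}h(u).$$

Put $r=Ax-b$, $s=Ay-b$ and $e(w)=h(x)-h(y)\ge0$. Strong convexity gives the quadratic growth inequality

$$\mu\|u-y\|^2\le2h(u)-2h(y)\qquad(u\in\mathbb X).\tag{3}$$

**Lemma 3.1 (block step).** *Let $\ell=L_K/\alpha_x$ and $\tau=\mu/(\mu+\ell)$. If*

$$\alpha_x\le\beta_K/(L_f+2\sigma+\gamma\|A\|^2+5),\tag{4}$$

*then*

$$\mathbb E_i\Big[h(x^+)+\frac{\sigma+5}2\|x^+-x\|^2\Big]\le h(x)-\frac\tau Ne(w).$$

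**Lemma 3.2 (one-step analysis).** *If $\lambda>0$ and*

$$1/\alpha_z\ge1+\sigma+\sigma/\lambda+\sigma^2/\mu,\tag{5}$$

*then for every outcome $i$,*

$$\begin{aligned}\Lambda(w^+)-\Lambda(w)\le{}&h(x^+)-h(x)+\frac\sigma2\|x^+-x\|^2-\|z^+-z\|^2\\&+\eta\|r-s\|^2-\eta\|s\|^2+\sigma\lambda\|(y-v)_i\|^2.\end{aligned}$$

### 3.3 Uniform Metric Subregularity and its Consequence

The last term above is controlled by the regularity hypothesis of the source, which concerns the mapping

$$\mathcal H_z(x,p)=\begin{pmatrix}\nabla f(x)+\partial g(x)+\sigma(x-z)+\mathcal N_{\mathbb X}(x)+A^\top(p+\gamma(Ax-b))\\Ax-b\end{pmatrix}.$$

**Definition 3.1 (local uniform metric subregularity).** *This property holds with constants $\delta,\kappa>0$ if, for every $z\in\mathbb R^d$,*

$$\operatorname{dist}\big((x,p),\mathcal H_z^{-1}(0)\big)\le\kappa\operatorname{dist}\big(0,\mathcal H_z(x,p)\big)\quad\text{whenever }\operatorname{dist}\big(0,\mathcal H_z(x,p)\big)\le\delta.$$

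**Lemma 3.3.** *Assume the property in Definition 3.1, and let*

$$\lambda=N\eta\min\Big\{\frac{\delta^2}{2\sigma M^2+1},\frac1{\sigma\kappa^2+1}\Big\},\qquad\theta=\frac1{\sigma\kappa^2+2}.\tag{6}$$

*Then $\frac{\sigma\lambda}N\|y-v\|^2\le(1-\theta)\eta\|s\|^2$.*

## 4 CONVERGENCE AND ITERATION COMPLEXITY OF N-RPDC

### 4.1 Descent Property of the Lyapunov Function

**Lemma 4.1 (expected sufficient decrease).** *Assume the property in Definition 3.1, conditions (4)–(6), and*

$$8N\eta\|A\|^2\le\mu\tau.\tag{7}$$

*With $c_1=\min\{1,\frac N{2\eta(\sigma\kappa^2+2)+1}\}$,*

$$\Lambda(w)-\mathbb E_i\Lambda(w^+)\ge\frac{c_1}N\|w-T(w)\|^2+\frac\tau{2N}e(w).$$

**Remark 4.1 (comparison of step sizes).** The source assumes (4) and

$$2N\eta\|A\|^2\Big(\frac{L_f+\sigma+\gamma\|A\|^2+\ell}\mu+1\Big)^2<1,\qquad\frac1{\alpha_z}>1+2\sigma+\frac\sigma{\lambda_0}+\frac{3\sigma^2}\mu,\tag{8}$$

where $\lambda_0=\eta\min\{\frac\delta{2\sigma M^2+1},\frac1{\sigma\kappa^2+1}\}$.

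Since $\ell\ge5$, the first inequality gives $8N\eta\|A\|^2<4\tau^2\le\mu\tau$, which is (7). The second implies (5) whenever $\lambda_0\le\lambda$. This holds if $N\delta\ge1$, and it always holds once $\delta$ is replaced by $\delta^2$ in $\lambda_0$. The square is lost in Case 2 of the source's Appendix A.8, where a lower bound on $\|s\|$ is used as a lower bound on $\|s\|^2$. Our $\lambda$ is $N$ times the corrected $\lambda_0$.

### 4.2 Almost Sure Convergence Results and Expected Iteration Complexity

The following theorems assume the setting of Lemma 4.1 and are numbered as in the source.

**Theorem 4.1 (almost sure convergence).** *With probability one:*

*(a) $\Phi(w^k)\to0$.*

*(b) The sequences $\{x^k\}$ and $\{z^k\}$ are bounded. So is $\{p^k\}$, provided that $\mathbb X$ is polyhedral or $b\in\operatorname{ri}(A\mathbb X)$.*

*(c) Every cluster point of $\{w^k\}$ has the form $(\bar x,\bar x,\bar p)$, with $(\bar x,\bar p)$ stationary for (P).*

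**Theorem 4.2 (almost sure rate).** *With probability one, $\liminf_{k\to\infty}\sqrt{k+1}\,\Phi(w^k)=0$.*

**Theorem 4.3 (expected iteration complexity).** *For every $t\ge0$,*

$$\min_{0\le k\le t}\mathbb E\,\Phi(w^k)\le\sqrt{\frac{Nc^2(\Lambda(w^0)-F^*)}{c_1(t+1)}}.$$

*In particular, the left side is at most $\varepsilon$ once $t+1\ge Nc^2(\Lambda(w^0)-F^*)/(c_1\varepsilon^2)$.*

## 5 COUNTEREXAMPLES

Both instances below satisfy the assumptions of Section 1 and Definition 3.1. They have $N=1$, $K=\frac12\|\cdot\|^2$ and $p^0=0$.

**Proposition 5.1 (the printed step size rule fails).** *There is an instance, with step sizes satisfying (4) and (8), on which $\|Ax^k-b\|$ is a positive constant.*

**Proposition 5.2 (multipliers can diverge).** *There is an instance, with step sizes satisfying all of (4)–(8), on which $\|p^k\|\to\infty$.*

The source's argument for boundedness leaves the normal cone term in the optimality condition uncontrolled. That term diverges in the second example.

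## A APPENDIX

Subsections A.1–A.5 contain the convergence proof. Subsection A.6 bounds the iterates, and A.7–A.8 construct the counterexamples. The convergence proof does not depend on these last three.

### A.1 Proof of Lemma 3.1

The function $\varphi$ is convex, and its gradient is $(L_f+\sigma+\gamma\|A\|^2)$-Lipschitz. Hence (4) gives

$$h(u)+\frac{\sigma+5}2\|u-x\|^2\le m(u)\le h(u)+\frac\ell2\|u-x\|^2.\tag{9}$$

Compare $T_x$ with $x+\tau(y-x)$. The upper bound in (9) and strong convexity of $h$ give

$$m(T_x)\le h(x)-\tau e(w)+\frac\tau2\big(\ell\tau-\mu(1-\tau)\big)\|y-x\|^2=h(x)-\tau e(w).$$

Since $m$ is separable and $m(x)=h(x)$,

$$\mathbb E_i\,m(x^+)=h(x)+\frac1N\big(m(T_x)-h(x)\big)\le h(x)-\frac\tau Ne(w).$$

Now apply the lower bound in (9) at $x^+$. □

### A.2 Proof of Lemma 3.2

Put $\Delta=z^+-z$. The definition of $\mathcal L$ gives, for every $u$,

$$\begin{aligned}\mathcal L(u,z,p)&=h(u)-\eta\langle r,Au-b\rangle,\\ \mathcal L(u,z^+,p^+)&=h(u)+\sigma\langle z-u,\Delta\rangle+\tfrac\sigma2\|\Delta\|^2.\end{aligned}$$

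**Step 1: Bound $\Lambda(w)$ from below.** Since $\nu(z)=h(v)$ and $\psi(z,p)\le\mathcal L(y,z,p)$,

$$\Lambda(w)\ge h(x)+2h(v)-2h(y)+\eta\|s\|^2-\eta\|r-s\|^2.\tag{10}$$

**Step 2: Bound $\Lambda(w^+)$ from above.** Let $u$ attain $\psi(z^+,p^+)$. Since $\nu(z^+)\le\mathcal L(v,z^+,p^+)$,

$$\Lambda(w^+)\le h(x^+)+2h(v)-2h(u)+\sigma\langle z-x^++2(u-v),\Delta\rangle+\tfrac\sigma2\|\Delta\|^2.\tag{11}$$

The vector $\Delta$ equals $\alpha_z\sigma(x-z)_i$ on block $i$ and vanishes elsewhere. Split the inner product into four terms and use Young's inequality, together with (3) in the last line:

$$\begin{aligned}\sigma\langle z-x,\Delta\rangle&=-\|\Delta\|^2/\alpha_z,\\ \sigma\langle x-x^+,\Delta\rangle&\le\tfrac\sigma2\|x^+-x\|^2+\tfrac\sigma2\|\Delta\|^2,\\ 2\sigma\langle y-v,\Delta\rangle&\le\sigma\lambda\|(y-v)_i\|^2+\tfrac\sigma\lambda\|\Delta\|^2,\\ 2\sigma\langle u-y,\Delta\rangle&\le2h(u)-2h(y)+\tfrac{\sigma^2}\mu\|\Delta\|^2.\end{aligned}$$

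Insert these into (11) and subtract (10). The values $h(u)$, $h(v)$ and $h(y)$ cancel. By (5), the coefficient of $\|\Delta\|^2$ is at most $-1$. □

### A.3 Proof of Lemma 3.3

Optimality of $y$ gives $(0,s)\in\mathcal H_z(y,p^+)$. At any zero $(u,q)$ of $\mathcal H_z$, the point $u$ is feasible and minimizes $\mathcal L(\cdot,z,q)$ over $\mathbb X$, so $u=v$.

Thus $\|y-v\|\le\kappa\|s\|$ if $\|s\|\le\delta$. Otherwise $\|y-v\|\le M\le M\|s\|/\delta$. In both cases, (6) gives

$$\frac{\sigma\lambda}N\|y-v\|^2\le\max\Big\{\frac{\sigma\kappa^2}{\sigma\kappa^2+1},\frac12\Big\}\eta\|s\|^2\le(1-\theta)\eta\|s\|^2.\qquad\square$$

### A.4 Proof of Lemma 4.1

Average Lemma 3.2 over $i$, using $\mathbb E_i\|a_i\|^2=\|a\|^2/N$ for a fixed vector $a$. With Lemmas 3.1 and 3.3, this gives

$$\Lambda(w)-\mathbb E_i\Lambda(w^+)\ge\frac{\|x-T_x\|^2+\|z-T_z\|^2}N+\frac\tau Ne(w)-\eta\|r-s\|^2+\theta\eta\|s\|^2.$$

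By (3) and (7),

$$2\eta\|r-s\|^2\le2\eta\|A\|^2\|x-y\|^2\le\frac\tau{2N}e(w).$$

So the sum of the last three terms exceeds $\frac\tau{2N}e(w)$ by at least

$$\theta\eta\big(\|r-s\|^2+\|s\|^2\big)\ge\frac{\theta\eta}2\|r\|^2=\frac\theta{2\eta}\|p-T_p\|^2.$$

Finally, $c_1\le\min\{1,N\theta/(2\eta)\}$. □

### A.5 Proofs of Theorems 4.1(a), 4.1(c), 4.2 and 4.3

Sum Lemma 4.1 along the iterates and use (2):

$$\mathbb E\sum_{k\ge0}\Big(\frac{c_1}{Nc^2}\Phi(w^k)^2+\frac\tau{2N}e(w^k)\Big)\le\Lambda(w^0)-F^*.\tag{12}$$

Theorem 4.3 follows because $(\mathbb E\Phi)^2\le\mathbb E\Phi^2$.

The series in (12) is finite almost surely. This gives Theorem 4.1(a). It also gives Theorem 4.2, since $\sum_k1/(k+1)$ diverges.

For Theorem 4.1(c), part (a) implies $Ax^k-b\to0$, $x^k-z^k\to0$ and $T_x(w^k)-x^k\to0$. Optimality of $T_x$ reads

$$-\nabla f(x)-\sigma(x-z)-A^\top(T_p+\gamma r)-\frac{\nabla K(T_x)-\nabla K(x)}{\alpha_x}\in(\partial g+\mathcal N_{\mathbb X})(T_x).$$

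The mapping $\partial g+\mathcal N_{\mathbb X}$ has a closed graph. Passing to the limit along any convergent subsequence of $\{w^k\}$ yields (1). □

### A.6 Proof of Theorem 4.1(b)

We have $x^k\in\mathbb X$. Since $\alpha_z\sigma<1$, each $z_i^k$ lies in the convex hull of $\mathbb X_i\cup\{z_i^0\}$. It remains to bound $p^k$.

Let $\mathcal C=\mathbb R_+(A\mathbb X-b)$ and $W=\mathcal C\cap(-\mathcal C)$. Let $\Pi$ be the orthogonal projector onto $W^\perp$, and put $\mathbb X_W=\{u\in\mathbb X:Au-b\in W\}$. We claim that some $a\in W^\perp$ satisfies

$$\operatorname{dist}(x,\mathbb X_W)\le\langle a,Ax-b\rangle\qquad(x\in\mathbb X).\tag{13}$$

If $b\in\operatorname{ri}(A\mathbb X)$, then $\mathbb X_W=\mathbb X$ and $a=0$ works. Suppose that $\mathbb X$ is polyhedral. By (Hoffman, 1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Thus $\operatorname{dist}(x,\mathbb X_W)\le H\|\Pi(Ax-b)\|$ on $\mathbb X$ for some $H$. The cone $\Pi\mathcal C=\mathcal C\cap W^\perp$ is closed, convex and pointed, so some linear functional dominates $H\|\cdot\|$ on it. This proves (13).

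**The component in $W$.** The nonnegative supermartingale $\Lambda(w^k)-F^*$ is almost surely bounded. Fix a path on which it is bounded and the series in (12) is finite. By (2), $\psi(z^k,p^k)\ge2F^*-\Lambda(w^k)$ is bounded below. Hence so is

$$\langle p^k,Au-b\rangle\ge\psi(z^k,p^k)-\mathcal L(u,z^k,0)$$

for each $u\in\mathbb X$. Every $\xi\in W$ has $\pm\xi\in\mathcal C$, so $\langle p^k,\xi\rangle$ is bounded. Therefore $(I-\Pi)p^k$ is bounded.

**The component in $W^\perp$.** The functions $\mathcal L(\cdot,z^k,(I-\Pi)p^{k+1})$ now have a common Lipschitz constant $C$ on $\mathbb X$. Let $u$ be the point of $\mathbb X_W$ nearest to $x^k$. By (13),

$$e(w^k)\ge\mathcal L(x^k,z^k,p^{k+1})-\mathcal L(u,z^k,p^{k+1})\ge\langle\Pi p^{k+1}-Ca,Ax^k-b\rangle.$$

The dual update then gives

$$\|\Pi p^{k+1}-Ca\|^2\le\|\Pi p^k-Ca\|^2+2\eta e(w^k).$$

The last terms are summable, so $\Pi p^k$ is bounded. □

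### A.7 Proof of Proposition 5.1

In both examples, auxiliary letters are local, $\gamma=1$, $b=0$, and $\mathbb C$ is identified with $\mathbb R^2$. We may start from any multiplier $p^0$. Indeed, adding $\langle p^0,Ax\rangle$ to $f$ shifts all multipliers by $-p^0$ and changes none of the constants in the hypotheses.

**Step 1: The instance.** For $x=(u,s)\in\mathbb C^2$, take $Ax=\sigma s$, $g=0$ and $f(x)=\frac\sigma2x^*Qx$. Here $\sigma\le1$ and $Q$ is Hermitian with $\|Q\|\le\frac12$, so we may take $L_f=\mu=\sigma/2$. Let

$$\mathbb X=\big\{(u,s):|u|\le R,\ |\epsilon u+s|\le R\epsilon\sqrt{1+\epsilon^2}\big\}.$$

Choose $R=R(\epsilon)$ so large that the second constraint is inactive when $|s|\le1$.

Suppose that $\mathcal H_z(x,p)$ has an element of norm $\sigma\rho$, with $\rho\le1$. Then $|s|\le\rho$, and the element has the form

$$\sigma\big(Qx+x-z+(n,\,p+\sigma s),\ s\big),$$

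where $n$ is normal to the disc $|u|\le R$. Compare it with the zero $(\hat u,0,\hat p)$ of $\mathcal H_z$. Strong monotonicity in the first coordinate gives $|u-\hat u|\le3\rho$. The second coordinate then gives $|p-\hat p|\le5\rho$. So Definition 3.1 holds with $\delta=\sigma$ and $\kappa=6/\sigma$.

Take $\alpha_x=1/6$, $\eta=1/300$ and $\alpha_z=10^{-5}$. As $\sigma\to0$ with $\epsilon$ fixed, the upper bounds imposed on them by (4) and (8) tend to $1/5$, $1/288$ and $1/10801$. These steps are therefore admissible for small $\sigma$.

**Step 2: A rotating orbit.** Put $\bar x=(1,\mathrm i\epsilon^2)$ and $x^0=(u^0,s^0)=R\bar x$. Then $x^0\in\mathbb X$ and $\bar n=(1+\mathrm i\epsilon)(\epsilon,1)\in\mathcal N_{\mathbb X}(x^0)$. For $t>0$, set

$$\omega=\frac{\eta\epsilon^2}t,\quad\zeta=\exp(-\mathrm i\sigma\omega),\quad\chi=\frac{\zeta-1}\sigma,\quad z^0=\frac{\alpha_zx^0}{\alpha_z+\chi},\quad p^0=\frac{\eta s^0}\chi.$$

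The sequence $w^k=\zeta^kw^0$ obeys the $z$- and $p$-updates. By rotational symmetry, it also obeys the $x$-update provided that $Q\bar x=-G$, where

$$G=\Big(\frac\chi{\alpha_z+\chi}+\frac\chi{\alpha_x}\Big)\bar x+\Big(\frac{\eta\zeta}\chi+\sigma\Big)(0,\mathrm i\epsilon^2)+t\zeta\bar n.$$

A suitable $Q$ exists if $\|G\|\le\frac12$ and $\bar x^*G$ is real: take a multiple of a Householder reflection.

Let $t_0=\sqrt{\eta(1/\alpha_z+1/\alpha_x)}$. As $\sigma\to0$, uniformly for $t\in[t_0/2,2t_0]$,

$$G\to G_0=-\mathrm i\omega\Big(\frac1{\alpha_z-\mathrm i\omega}+\frac1{\alpha_x}\Big)\bar x+t(\epsilon+\mathrm i\epsilon^2,\mathrm i\epsilon).$$

As $\epsilon\to0$, we have $G_0=O(\epsilon)$ and $\operatorname{Im}(\bar x^*G_0)=\epsilon^2(t-t_0^2/t+o(1))$. Fix a small $\epsilon$, and then a small $\sigma$. Then $\|G\|\le\frac12$ on the whole interval, and $\operatorname{Im}(\bar x^*G)$ changes sign there. The intermediate value theorem supplies $t$. On the resulting orbit, $\|Ax^k\|=\sigma R\epsilon^2$ for all $k$. □

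### A.8 Proof of Proposition 5.2

We prescribe a spiraling trajectory, in the spirit of the nonconvergent descent examples in (Absil et al., 2005). We then fit $g$ to it by the usual convex interpolation formula (see Taylor et al., 2017).

**Step 1: The instance.** On $\mathbb R_+^2$, let $\phi(\beta,\rho)=\beta\rho/(\beta+\rho)$, with $\phi(0,0)=0$. This function is concave, positively homogeneous, and 1-Lipschitz in $\rho$. Define the closed convex cone

$$P=\{(a,\beta,\rho)\in\mathbb C\times\mathbb R_+^2:|a|\le\phi(\beta,\rho)\},$$

and let $E\subset\mathbb R^3\times\mathbb R$ be its dual cone. If $(s,t)\in E$, then $t\ge0$ and the last coordinate of $s$ is nonnegative. Since $|a|\le\rho$ on $P$, it follows that $(s,t')\in E$ for all $t'\ge\|s\|$.

For $x=(s,t,u)$ with $u=(u',u'')\in\mathbb R^3\times\mathbb R$, take

$$\mathbb X=\{(s,t)\in E,\ \|s\|\le1,\ t\le1,\ \|u\|\le2\},\qquad Ax=s,\qquad f=\langle u',s\rangle+t.$$

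Let $g=g(u)$ be any finite 1-weakly convex function, and let $\sigma=3$. Thus $L_f=\rho_g=\mu=1$.

**Step 2: Subregularity.** Suppose that $\mathcal H_z(x,p)$ has an element of norm $\epsilon\le\frac12$, formed with a normal vector $(n_s,n_t,n_u)$. Let $(0,\hat t,\hat u)$ attain $\nu(z)$. All constants in this step are absolute.

We have $\|s\|\le\epsilon$. For this $s$, the variable $t$ ranges over an interval $[t_s,1]$ with $0\le t_s\le\epsilon$. The $t$-equation shows that $t$ is the projection of $z_t-\frac13+O(\epsilon)$ onto this interval, while $\hat t$ is the projection of $z_t-\frac13$ onto $[0,1]$. Hence

$$t-\hat t=O(\epsilon),\qquad\hat n_t:=-1-3(\hat t-z_t)=n_t+O(\epsilon).$$

Strong monotonicity in the $u$-equation gives $u-\hat u=O(\epsilon)$.

Next, $(-n_s,(-n_t)_+)\in P$, where $(\cdot)_+$ denotes the positive part. For $t<1$, this follows from $\mathcal N_E(s,t)\subset-P$. For $t=1$, normals to $E$ have zero last coordinate, because $(s,t')\in E$ for all $t'\ge\frac12$. The constraint $t\le1$ only adds a nonnegative number to that coordinate.

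Since $\phi$ is 1-Lipschitz in $\rho$, there is $\hat n_s=n_s+O(\epsilon)$ with $(-\hat n_s,(-\hat n_t)_+)\in P$. As $\hat n_t\in\mathcal N_{[0,1]}(\hat t)$, the pair $(\hat n_s,\hat n_t)$ is normal to $E\cap\{t\le1\}$ at $(0,\hat t)$. Therefore $\hat p=3z_s-\hat u'-\hat n_s$ completes $(0,\hat t,\hat u)$ to a zero of $\mathcal H_z$. The $s$-equation gives $p-\hat p=O(\epsilon)$.

So Definition 3.1 holds with constants independent of $g$. Fix step sizes satisfying (4)–(8).

**Step 3: The trajectory.** For $k\ge2$, let $\beta_k=(3\log k)^{1/3}-1$ and

$$(s^k,t^k)=\frac1{\eta k}\Big(-k^{\mathrm i},\frac1{(1+\beta_k)^2},\frac{\beta_k^2}{(1+\beta_k)^2}\Big),\qquad q^k=\Big(\frac{k^{\mathrm i}\beta_k}{1+\beta_k},\beta_k\Big).$$

The gradient inequality for $\phi$ at $(\beta_k,1)$ shows that $(s^k,t^k)\in E$. This point is orthogonal to $(q^k,1)\in P$, so $-(q^k,1)$ is normal to $E$ there.

The vector $\eta s^k$ is the derivative in $k$ of $(\mathrm ik^{\mathrm i},\beta_k)$, whose second derivative is $O(k^{-2})$. Hence there is a sequence with

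$$p^{k+1}=p^k+\eta s^k,\qquad p^k=(\mathrm ik^{\mathrm i},\beta_k)+o(1).$$

In particular, $\|p^k\|\to\infty$.

For any sequence $x^k$, generate $z^k$ by the $z$-update, starting with $z=x$ at $k=2$. Define the linear operator

$$(\mathcal Rx)^k=3(x^k-z^k)+(x^{k+1}-x^k)/\alpha_x.$$

Let $S_m$ be the class of sequences whose $j$th differences are $O(k^{-m-j+\varepsilon})$ for all $j\ge0$ and $\varepsilon>0$. Since

$$x^k-z^k=\sum_{2\le j<k}(1-3\alpha_z)^{k-1-j}(x^{j+1}-x^j),$$

the operator $\mathcal R$ maps $S_m$ into $S_{m+1}$. Now put

$$\begin{aligned}\rho_k&=1+(\mathcal Rt)^k,\\u^k&=\big(\rho_kq^{k+1}-p^{k+1}-s^k-(\mathcal Rs)^k,\ k^{-1/4}\big),\\G^{k+1}&=-(s^k,0)-(\mathcal Ru)^k.\end{aligned}$$

We have $s,t\in S_1$ and $p,q\in S_0$, so $u\in S_0$ and $G\in S_1$. Also $\rho_k\to1$ and $\|u^k\|\to\sqrt2$. Thus $x^k=(s^k,t^k,u^k)\in\mathbb X$ for large $k$.

If $G^{k+1}\in\partial g(u^{k+1})$, the three definitions above give the optimality conditions of the $x$-update, with normal vector $-\rho_k(q^{k+1},1,0)$. It remains to construct such a $g$.

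**Step 4: Interpolation.** Let

$$g_k=-\sum_{l\ge k}\langle G^l,u^{l+1}-u^l\rangle,\qquad B_{jk}=g_j-g_k-\langle G^k,u^j-u^k\rangle.$$

Put $m=\min\{j,k\}$ and $\omega=\min\{1,|j-k|/m\}$. We claim that $B_{jk}=O(\omega^2m^{-3/4})$.

If $|j-k|\le m$, then $\pm B_{jk}$ is a sum of $|j-k|$ terms $\langle G^l-G^k,u^{l+1}-u^l\rangle$, each $O(|j-k|m^{-11/4})$. Otherwise, use that $g_j$, $g_k$ and $G^k$ are $O(m^{-3/4})$ and that $u$ is bounded. This proves the claim.

The last coordinate of $u$ gives $\|u^j-u^k\|\ge\omega m^{-1/4}/7$. Hence $B_{jk}\ge-\frac12\|u^j-u^k\|^2$ for all $j,k\ge k_0$, once $k_0$ is large. Define

$$g(u)=\sup_{k\ge k_0}\Big\{g_k+\langle G^k,u-u^k\rangle-\frac12\|u-u^k\|^2\Big\}.$$

This function is finite and 1-weakly convex. At $u^k$ the supremum is attained by the $k$th term, so $G^k\in\partial g(u^k)$. Started at $w^{k_0}$, N-RPDC therefore follows the prescribed trajectory, and its multipliers diverge. □
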